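# When Are Infinite-Horizon Competitive Programs Optimal? Necessary and Sufficient Conditions for Polyhedral Technologies

Claude

*Autonomous unpublished manuscript*

Dasgupta and Mitra showed that, in a Leontief growth model with Inada-type preferences, the myopic competitive conditions imply optimality without any transversality condition. This paper determines which technologies have that property, among all polyhedral technologies that are productive, have bounded growth, and allow free disposal. With discounting, the exact condition is finite-time reachability, a type of condition already known to be sufficient. If it fails, then for every discount factor below one and every continuous concave utility function with an Inada property, some competitive program can be improved at every date. For the class of all continuous strictly concave utility functions and all nonincreasing discount weights, constant weights included, the exact condition is reachability together with the absence of "neutral cycles." Such cycles occur at only finitely many levels of overall productivity. As a corollary, the Inada-type assumption can be removed from the undiscounted theorem of Dasgupta and Mitra, which settles a question they left open.

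*Keywords:* competitive programs, transversality condition, reachability, von Neumann technology, overtaking criterion.

*JEL classification:* C61, D90, O41.

## 1 Introduction

A program that maximizes profit and utility period by period may still accumulate too much capital. Following Malinvaud (1953), growth theory excludes this possibility by a transversality condition, which no agent can verify in finite time (see McKenzie, 1986). It therefore matters for decentralization to know in which economies that condition is redundant.

Dasgupta and Mitra (1999a) found one such class. Their technology is a productive Leontief system with one process per good, no joint production, and a fixed supply of labor. Under a monotonicity and Inada-type assumption on utility, they proved that every competitive program is optimal in the discounted case (their Theorem 2). With strict concavity added, they proved the same in the undiscounted case (their Theorem 4). Their footnote 8 suggests that the Inada-type assumption might be dispensable in the first theorem and leaves the question open for the second.

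The closest further work is by the same authors. Footnote 1 of that paper reports an extension to von Neumann models under a stronger productivity assumption. Dasgupta and Mitra (1999b) prove that a *reachability* condition on a multisector technology suffices for competitive programs to be optimal. They also give an example in which both reachability and the conclusion fail. To my knowledge, no general converse has been proved, and no exact condition is known that covers the undiscounted case.

This paper gives necessary and sufficient conditions for polyhedral technologies satisfying standard productivity, boundedness and free-disposal assumptions. Joint production, choice of technique, durable goods and several primary factors are all allowed. Utility is continuous throughout. There are three theorems.

Theorem 1 shows that reachability is necessary as well as sufficient in the discounted case. If all competitive programs are optimal for *one* concave utility function with the Inada property and *one* discount factor below one, then the technology is reachable. They are then optimal for *every* utility function and every nonincreasing sequence of discount weights tending to zero.

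Theorem 2 drops the requirement that the weights tend to zero. Reachability is then no longer enough. Competitive programs are optimal for all strictly concave utility functions and all nonincreasing weights if and only if the technology is reachable and satisfies a second condition. That condition is equivalent to an eigenvalue test on finitely many pairs of subspaces.

Theorem 3 shows that the second condition fails for only finitely many values of a common multiplier of all outputs. Outside those values, reachability is also the exact condition for the undiscounted problem with strictly concave utility.

The sufficiency of reachability under discounting is the idea of Dasgupta and Mitra (1999b), and I include a short proof only because it is needed in the present form. The main new tool is Proposition 2. It says that in a polyhedral technology the influence of the initial stock either disappears in finite time or decays no faster than geometrically. The undiscounted analysis uses the value-loss method of Gale (1967) and Brock (1970). The study of cycles on a price-supported face of the technology goes back to Inada (1964) and McKenzie (1968).

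Section 2 sets out the model. Section 3 states and discusses the results. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 The Model

There are $n$ goods. A pair $(x,y)$ belongs to the technology set $\Omega\subset\mathbf R^n_+\times\mathbf R^n_+$ if input $x$ can yield output $y$ one period later. Consumption $c$ at date $t$ contributes $\delta_tu(c)$ to welfare. Write $\|\cdot\|$ for the sum norm, $|\cdot|$ for the Euclidean norm, and $e$ for a vector of ones. The notation $x\gg0$ means that all coordinates of $x$ are positive. The following assumptions are maintained throughout.

*Assumption 1:* $\Omega$ is defined by finitely many weak linear inequalities and contains $(0,0)$. If $(x,y)\in\Omega$, $x'\ge x$ and $0\le y'\le y$, then $(x',y')\in\Omega$.

*Assumption 2:* There is $\beta_0>0$ such that $\|y\|\le\max\{\|x\|,\beta_0\}$ for all $(x,y)\in\Omega$.

*Assumption 3:* There are $\hat y\gg0$ and $0<\lambda<1$ with $(\lambda\hat y,\hat y)\in\Omega$.

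*Assumption 4:* $u:\mathbf R^n_+\to\mathbf R$ is continuous, and is normalized so that $u(0)=0$.

*Assumption 5:* The weights $\delta_t$ are positive and nonincreasing.

Assumption 1 holds for every von Neumann technology with primary factors,
$$\Omega=\{(x,y)\ge0:\ x\ge Av,\ y\le Gv,\ Dv\le e\ \text{ for some }v\ge0\},$$
where $A,G,D$ are nonnegative matrices. Assumption 5 covers $\delta_t=\delta^t$ for $0<\delta\le1$, and also hyperbolic weights. Utility need not be monotone, and it is concave only where this is stated.

Fix
$$\theta=(1-\lambda)/2,\qquad s=\theta\hat y .$$
The vector $s$ serves as a small reference stock. By convexity, $(\lambda\alpha s,\alpha s)\in\Omega$ for $0\le\alpha\le1$. Note also that $\lambda+\theta=1-\theta$.

### 2.2 Programs

A *program from* $\tilde y\ge0$ is a sequence $\langle x(t),y(t),c(t)\rangle$ with
$$y(0)=\tilde y,\qquad (x(t),y(t+1))\in\Omega,\qquad c(t)=y(t)-x(t)\ge0\qquad(t\ge0).$$
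A *$T$-period program* satisfies these conditions for $t<T$ and ends with $y(T)$. By Assumption 2, all quantities along a program have norm at most $\max\{\|\tilde y\|,\beta_0\}$. In particular, programs from $s$ stay in
$$X=\{x\ge0:\|x\|\le\beta\},\qquad\text{where }\beta=\max\{\|s\|,\beta_0\}.$$

An *accumulation path* is a sequence $z(a),\dots,z(b)$ with $(z(t),z(t+1))\in\Omega$ for $a\le t<b$. By free disposal, the stocks $y(t)$ of any program form such a path. Let $F^T(x)$ be the set of endpoints of $T$-step accumulation paths starting at $x$. It is nonempty, compact and convex, and for $T\ge1$ it expands with $x$. For $q\ge0$ put
$$H_T(q,x)=\max\{qy:y\in F^T(x)\}.$$
This function is concave and nondecreasing in $x$.

The following is a version of the reachability idea of Dasgupta and Mitra (1999b).

*Condition (R):* For each $x\gg0$ there is $N\ge1$ such that $F^N(x')\subset F^N(x)$ for all $x'\ge0$.

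It is enough to compare two initial stocks.

**Lemma 1:** Condition (R) holds if and only if $F^N(2s)=F^N(s)$ for some $N\ge1$.

### 2.3 Optimal and Competitive Programs

A program is *optimal* if every program $\langle x'(t),y'(t),c'(t)\rangle$ from the same initial stock satisfies
$$\limsup_{T\to\infty}\sum_{t=0}^T\delta_t[u(c'(t))-u(c(t))]\le0 .$$
It is *competitive* if there are prices $p(t)\in\mathbf R^n_+$ such that, for every $t\ge0$,
$$\delta_tu(c(t))-p(t)c(t)\ge\delta_tu(c)-p(t)c\quad\text{for all }c\ge0,\tag{1}$$
$$p(t+1)y(t+1)-p(t)x(t)\ge p(t+1)y-p(t)x\quad\text{for all }(x,y)\in\Omega.\tag{2}$$

For $(x,y)\in\Omega$, let $P(x,y)$ be the set of pairs $(p,p')\ge0$ of input and output prices at which $(x,y)$ maximizes profit on $\Omega$. This is a polyhedral cone. Any such pair supports the whole of the smallest face of $\Omega$ containing $(x,y)$, because $(x,y)$ lies in the relative interior of that face. Hence only finitely many different cones $P(x,y)$ occur.

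Two elementary lemmas will be used repeatedly. For any price sequence write $k(t)=p(t)\hat y$.

**Lemma 2:** Suppose a $T$-period program satisfies (1) and (2) for $t<T$, and $u(c(t))\le B$ for these $t$. Then, for $t<T$,
$$0\le p(t)c(t)\le B\delta_t,\tag{3}$$
$$(1-\theta)k(t+1)\le\lambda k(t)+p(t+1)[y(t+1)-s].\tag{4}$$
Moreover, every accumulation path $z(a),\dots,z(b)$ with $0\le a\le b\le T$ satisfies
$$p(a)[y(a)-z(a)]\le p(b)[y(b)-z(b)]+\sum_{t=a}^{b-1}p(t)c(t).\tag{5}$$
Inequalities (4) and (5) require only (2).

**Lemma 3:** Let $u$ be concave, $Q\in\mathbf R^n_+$ and $T\ge1$. The function $\sum_{t<T}\delta_tu(c(t))+Qy(T)$ attains a maximum over $T$-period programs from $s$. Every maximizer satisfies (1) and (2) for $t<T$ at some nonnegative prices with $p(T)=Q$.

## 3 Optimality of Competitive Programs

### 3.1 Competitive Valuation of Stocks

Under (R), competitive prices cannot explode.

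**Proposition 1:** If (R) holds, every price sequence supporting a competitive program is bounded. If also $\delta_t\to0$, then $p(t)\to0$.

The reason is that a holder of the small stock $s$ can catch up with any program by giving up $N$ periods of consumption. The stock on the program is therefore worth at most the value of $s$ plus the value of that consumption.

For the converse, measure the advantage that a larger initial stock retains after $T$ periods by
$$d_T=\max\{H_T(q,x)-H_T(q,s):\ x\in X,\ q\ge0,\ \|q\|=1\}.$$
Under (R), $d_T=0$ for all large $T$. Otherwise there is a geometric lower bound.

**Proposition 2:** If (R) fails, there are $\eta>0$ and $C>1$ such that $d_T\ge\eta C^{-T}$ for all $T\ge1$.

Failure of (R) readily yields arbitrarily long accumulation paths supported by nonzero prices. The difficulty is that these prices may jump by arbitrarily large factors, so that nothing survives in the limit. The proof takes supporting prices on an extreme ray. A very large jump then signals a price perturbation that starts from zero and lasts a long time. Extremality allows at most $n$ such perturbations to be in progress at once, which forces long stretches with no large jump.

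The bound allows us to pass from finite to infinite horizons without losing the prices.

**Proposition 3:** Suppose (R) fails, $u$ is concave, and $\sum_t\delta_t<\infty$. For every $M>0$ there is a competitive program from $s$ whose prices satisfy $\|p(t)\|\ge M$ for all $t\ge0$.

### 3.2 The Discounted Case

Say that $u$ has the *Inada property* if it is concave and there is no $p\in\mathbf R^n$ for which $u(c)-pc$ attains its maximum over $\mathbf R^n_+$ at a boundary point. Examples are $\sum_i\sqrt{c_i}$ and Cobb–Douglas functions with positive exponents summing to less than one.

**Theorem 1:** The following statements are equivalent.

i. Condition (R) holds.

ii. For every $u$ and all weights with $\delta_t\to0$, every competitive program is optimal.

iii. For some $u$ with the Inada property and some summable weights, every competitive program is optimal.

Moreover, suppose (R) fails, $u$ has the Inada property, and the weights are summable. Then there is a competitive program from $s$, and another program from $s$ that gives strictly higher utility at every date.

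Thus, among discounted models with the Inada property, redundancy of the transversality condition depends on the technology alone. The last assertion comes from Proposition 3. Permanently high prices keep consumption near the boundary of the orthant, where a small move toward a positive stationary program always raises utility.

*Remark 1:* Suppose some good can be stored in any amount without primary factors, with a survival rate $\mu>0$. Then $F^N(x')$ is unbounded as $x'$ varies, so (R) fails. A single such good, however fast it depreciates, produces nonoptimal competitive programs for every $u$ with the Inada property and every discount factor below one.

### 3.3 The Undiscounted Case

When the weights need not vanish, Proposition 1 gives only bounded prices, and this does not ensure optimality.

*Example 1:* Let $n=1$, $\delta_t\equiv1$, $u(c)=2\sqrt{2c}$, and let $\Omega$ be given by $0\le y\le\min\{3x,\,x+2,\,4\}$. Condition (R) holds. The stationary program $(x,y,c)=(2,4,2)$ is competitive at $p(t)\equiv1$. It is not optimal, since one can consume $3$ at date $0$ and then follow $(1,3,2)$ forever.

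In this example, stocks of different value sustain the same consumption at the same prices. The next condition rules this out. Like (R), it refers only to the technology.

*Condition (V):* If two programs have the same constant consumption vector, and both satisfy (2) at the same bounded sequence of nonnegative prices, then their initial stocks have the same value at $p(0)$.

**Theorem 2:** The following statements are equivalent.

i. Conditions (R) and (V) hold.

ii. For every strictly concave $u$ and all weights satisfying Assumption 5, every competitive program is optimal.

Moreover, if (R) fails, then for $\delta_t\equiv1$ and some strictly concave $u$ there is a competitive program that is not optimal.

Condition (V) has an algebraic form. Call $(\bar x,\bar y,\bar p)$ a *supported stationary state* if $(\bar x,\bar y)\in\Omega$, $\bar y\ge\bar x$ and $(\bar p,\bar p)\in P(\bar x,\bar y)$. Let $\Phi$ be the smallest face of $\Omega$ containing $(\bar x,\bar y)$, and $\Psi$ the smallest face of $P(\bar x,\bar y)$ containing $(\bar p,\bar p)$. Let $S$ and $S'$ be the complex linear spans of $\Phi-\Phi$ and $\Psi$. Only finitely many pairs $(S,S')$ arise.

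A *neutral cycle* at this state consists of $\omega\in\mathbf C$ and $\xi,\pi\in\mathbf C^n$ with
$$|\omega|=1,\qquad(\xi,\omega\xi)\in S,\qquad(\pi,\omega\pi)\in S',\qquad\pi^\dagger\xi\ne0,\tag{6}$$
where $\dagger$ denotes conjugate transpose. It describes undamped oscillations of stocks and prices at a common frequency. Example 1 has one with $\omega=1$.

**Proposition 4:** Condition (V) holds if and only if no supported stationary state has a neutral cycle.

Neutral cycles are exceptional. For $g>0$ put $\Omega_g=\{(x,gy):(x,y)\in\Omega\}$, and call $g$ *admissible* if $\Omega_g$ satisfies Assumptions 1–3. If outputs are bounded, as when every activity needs a primary factor, then every $g>\lambda$ is admissible.

**Theorem 3:** Let $f$ be the number of faces of $\Omega$. Condition (V) holds for $\Omega_g$ at all but at most $nf$ admissible values of $g$. At every other admissible value, with $\delta_t\equiv1$, all competitive programs are optimal for all strictly concave $u$ if and only if $\Omega_g$ satisfies (R).

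### 3.4 The Leontief Model

**Corollary 1:** Let $\Omega=\{(x,y)\ge0:x\ge Ay,\ Dy\le e\}$. Suppose that $A\ge0$ is a square matrix with $Ay\ll y$ for some $y\gg0$, and that $D\ge0$ has no zero column. Then (R) and (V) hold. Consequently, every competitive program is optimal if either $\delta_t\to0$ or $u$ is strictly concave.

With one primary factor and $\delta_t=\delta^t$, this gives Theorems 2 and 4 of Dasgupta and Mitra (1999a) without their Assumption 6. The case $\delta=1$ answers the question in their footnote 8.

*Remark 2:* Strict concavity cannot be weakened to concavity here. Take $A=\operatorname{diag}(1/2,1/4)$, $D=(1,1)$, $\delta_t\equiv1$, $p=(2,4/3)$ and $u(c)=pc$. Since $p(I-A)=D$, the stationary program with $y=(1/2,1/2)$ is competitive at the constant price $p$. It gives utility $1$ at each date. Switching to output $(0,1)$ gives $4/3$ at date $0$ and $1$ thereafter.

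## 4 Conclusion

For the polyhedral technologies studied here, the transversality condition is redundant under discounting exactly when the technology forgets its initial stock in finite time. With strictly concave utility, the same criterion applies without discounting, except at finitely many productivity levels.

Two limits of the results should be noted. The necessity of (R) is proved only for polyhedral technologies. The necessity of (V) in Theorem 2 uses weights $\delta_0\ge\delta_1=\delta_2=\cdots$, and I do not claim that (V) is necessary when only constant weights are allowed.

## Appendix

Standard facts on polyhedra and supergradients are taken from Rockafellar (1970, Sects. 18, 19 and 23). The Kuhn–Tucker theorem (ibid., Sect. 28) is used in the following form. Suppose a concave function is maximized over a convex set subject to finitely many affine inequalities, all of which hold strictly at some point of the set (Slater's condition). Then there are nonnegative multipliers such that every solution maximizes the Lagrangian over the set, and the two maximum values agree.

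*Proof of Lemma 1:* Necessity follows by taking $x=s$ in (R).

Conversely, suppose $F^N(2s)=F^N(s)$. For $q\ge0$, the function $\alpha\mapsto H_N(q,\alpha s)$ is concave and nondecreasing, with equal values at $1$ and $2$. It is therefore constant on $[1,\infty)$. Since $s\gg0$, it follows that $H_N(q,x')\le H_N(q,s)$ for all $x'\ge0$. By separation and free disposal,
$$F^T(s)=\{y\ge0:\ qy\le H_T(q,s)\text{ for all }q\ge0\}\qquad(T\ge1).\tag{7}$$
Hence $F^N(x')\subset F^N(s)$ for all $x'\ge0$.

Given $x\gg0$, choose $j\ge1$ with $\lambda^js\le x$. Then $x,\lambda^{j-1}s,\dots,s$ is an accumulation path. Thus $F^{N+j}(x)\supset F^N(s)\supset F^{N+j}(x')$ for all $x'\ge0$. □

*Proof of Lemma 2:* Taking $c=0$ in (1) gives (3). Taking $(\lambda\hat y,\hat y)$ in (2) gives
$$k(t+1)\le\lambda k(t)+p(t+1)y(t+1),\tag{8}$$
and subtracting $\theta k(t+1)=p(t+1)s$ gives (4). Taking $(z(t),z(t+1))$ in (2) gives
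$$p(t)[y(t)-z(t)]\le p(t+1)[y(t+1)-z(t+1)]+p(t)c(t).$$
Summing yields (5). □

*Proof of Lemma 3:* A maximum exists by compactness. Treat $c(t)\ge0$ and $(x(t),y(t+1))\in\Omega$ as independent variables, constrained by $y(t)-x(t)-c(t)\ge0$ for $t<T$. This does not change the maximum, since any slack can be added to $x(t)$. The choice $c(t)=0$, $(x(t),y(t+1))=(\lambda s,s)$ verifies Slater's condition.

Let $p(0),\dots,p(T-1)$ be the multipliers and put $p(T)=Q$. The Lagrangian is
$$p(0)s+\sum_{t<T}[\delta_tu(c(t))-p(t)c(t)]+\sum_{t<T}[p(t+1)y(t+1)-p(t)x(t)].$$
A solution maximizes each bracket separately, which gives (1) and (2). □

*Proof of Proposition 1:* Let $B\ge0$ bound utility along the program, and take $N$ from (R) with $x=s$. For each $t$ we have $y(t+N)\in F^N(y(t))\subset F^N(s)$. Apply (5) to a path from $s$ at date $t$ to $y(t+N)$ at date $t+N$. With (3), this gives $p(t)[y(t)-s]\le NB\delta_t$. By (4),
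$$(1-\theta)k(t+1)\le\lambda k(t)+NB\delta_{t+1}.$$
Since $\lambda<1-\theta$, the sequence $k(t)$ is bounded, and it tends to zero if $\delta_t$ does. As $\hat y\gg0$, the same holds for $p(t)$. □

*Proof of Proposition 2:*

*Step 1: extreme supporting prices.* Fix $T\ge1$. By Lemma 1 and (7), there is $q\ge0$ with $H_T(q,2s)>H_T(q,s)$. Let $z(0),\dots,z(T)$ be an accumulation path from $s$ attaining $H_T(q,s)$, and regard it as a program with zero consumption. Lemma 3 with $u\equiv0$ gives prices with $p(T)=q$ and
$$(p(t),p(t+1))\in P(z(t),z(t+1))\qquad(0\le t<T).\tag{9}$$
Comparing in (5) with a path attaining $H_T(q,2s)$ gives $p(0)s>0$.

The set of all price sequences satisfying (9), with no restriction on $p(T)$, is a polyhedral cone in a nonnegative orthant. It is generated by its extreme rays, so one of them has $p(0)\ne0$. For each $T$, fix the path $z$ and a sequence $p$ on such an extreme ray. Their dependence on $T$ is suppressed.

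Put $\sigma(t)=p(t)z(t)$. Comparison with the zero path in (5) shows that $\sigma$ is nondecreasing. Since $\sigma(0)=\theta k(0)>0$, no $p(t)$ is zero. If $\theta k(t)\le\sigma(t)$, then (8) gives
$$\theta k(t+1)\le\lambda\sigma(t)+\theta\sigma(t+1)\le(1-\theta)\sigma(t+1).$$
By induction, $\theta k(t)\le(1-\theta)\sigma(t)$ for $1\le t\le T$. With $\eta=\theta^2\min_i\hat y_i$, we obtain
$$p(t)[z(t)-s]=\sigma(t)-\theta k(t)\ge\theta\sigma(t)\ge\eta\|p(t)\|\qquad(1\le t\le T).\tag{10}$$

*Step 2: variations.* Let $E_t$ be the linear span of the smallest face of $P(z(t),z(t+1))$ containing $(p(t),p(t+1))$. All these subspaces belong to one finite family that depends only on $\Omega$.

A *variation on* $[a,b]\subset[0,T]$ is a sequence $\pi(a),\dots,\pi(b)$ in $\mathbf R^n$ with $(\pi(t),\pi(t+1))\in E_t$ for $a\le t<b$. Every restriction of $p$ is a variation. We claim that
$$\text{a variation with }\pi(a)=\pi(b)=0\text{ vanishes identically.}\tag{11}$$
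To see this, extend it by zero to $[0,T]$. Each pair $(p(t),p(t+1))$ lies in the relative interior of the face spanning $E_t$. Hence both $p+\varepsilon\pi$ and $p-\varepsilon\pi$ satisfy (9) for small $\varepsilon>0$. By extremality, $\pi$ is a multiple of $p$. Since $\pi(0)=0\ne p(0)$, the multiple is zero.

For $L\ge1$, call a date $t\le T-L$ *$L$-free* if some variation on $[t,t+L]$ has $\pi(t)=0$ and $\pi(t+1)\ne0$. Suppose $t\le T-L$ is not $L$-free. Then, on the vector space of variations on $[t,t+L]$, the value $\pi(t+1)$ is a linear function of $\pi(t)$. This function depends only on the list $E_t,\dots,E_{t+L-1}$, and there are finitely many such lists. So there is $C_L>1$, independent of $t$ and $T$, such that
$$\|p(t+1)\|\le C_L\|p(t)\|\quad\text{whenever }t\le T-L\text{ is not }L\text{-free}.\tag{12}$$

*Step 3: long stretches without free dates.* We claim that some $L$ has the following property. For every $W\ge1$ there are $T$ and $a\ge1$, with $a+W+L\le T$, such that none of $a,\dots,a+W-1$ is $L$-free.

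Suppose not. Then for each $L$ there is $W(L)$ such that, for every $T$, each block $a,\dots,a+W(L)-1$ with $a\ge1$ and $a+W(L)+L\le T$ contains an $L$-free date. Define
$$L_0=1,\qquad L_{j+1}=W(L_j)+L_j+1,$$
and take $T=L_{n+1}$ and $t_{n+1}=0$. For $j=n,n-1,\dots,0$ in turn, use the block of length $W(L_j)$ beginning at $t_{j+1}+1$. It contains an $L_j$-free date $t_j$, and
$$t_j>t_{j+1},\qquad t_j+L_j\le t_{j+1}+L_{j+1}\le T.$$
Put $\tau=t_0+1=t_0+L_0$. Then $t_j+1\le\tau\le t_j+L_j$ for $j=0,\dots,n$.

For each such $j$, take a variation witnessing that $t_j$ is $L_j$-free. Restrict it to $[t_j,\tau]$ and extend it backward by zero. This gives $n+1$ variations on $[0,\tau]$ that vanish at date $0$. They are linearly independent, because their first nonzero dates $t_j+1$ are distinct. Their values at $\tau$ lie in $\mathbf R^n$, so some nontrivial linear combination vanishes at $\tau$ as well. This contradicts (11) and proves the claim.

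*Step 4: the bound.* Take $L$ from Step 3 and put $C=C_L$. Given $W\ge1$, take $T$ and $a$ as in that step, and write $q'=p(a+W)$. By (12), $\|q'\|\le C^W\|p(a)\|$. Apply (5) to a path that starts from $s$ at date $a$ and attains $H_W(q',s)$. Using (10) and $z(a)\in X$, we get
$$\eta\|p(a)\|\le q'z(a+W)-H_W(q',s)\le H_W(q',z(a))-H_W(q',s)\le C^W\|p(a)\|\,d_W .$$
Since $p(a)\ne0$, we conclude that $d_W\ge\eta C^{-W}$. □

*Proof of Proposition 3:* Put $\rho=1/(2C)$. By Proposition 2, $d_T/\rho^T\to\infty$. So there are infinitely many $T\ge1$ at which this ratio is at least as large as all its earlier values. For these $T$,
$$d_{T-t}\le\rho^{-t}d_T\qquad(0\le t\le T).\tag{13}$$
Fix $m>0$, and put $B=\max_X|u|$ and $K=B\sum_t\delta_t$. For each $T$ satisfying (13), let $(q,x^\circ)$ attain $d_T$ and set $Q=mq/d_T$. Take a maximizing program and its prices from Lemma 3. By (3), $\sum_{t<T}p(t)c(t)\le K$.

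*Upper bounds.* For $1\le t\le T$, apply (5) to a path that starts from $s$ at date $t$ and attains $H_{T-t}(Q,s)$. Since $y(T)\in F^{T-t}(y(t))$ and $y(t)\in X$, (13) gives
$$p(t)[y(t)-s]\le Qy(T)-H_{T-t}(Q,s)+K\le m\rho^{-t}+K.\tag{14}$$
At date $0$, use the path that starts at $\lambda s$, moves to $s$, and then attains $H_{T-1}(Q,s)$. This gives
$$(1-\lambda)p(0)s\le Qy(T)-H_{T-1}(Q,s)+K\le m\rho^{-1}+K.\tag{15}$$
By (15), (14) and (4), each $p(t)$ has a bound that depends on $t$ and $m$ but not on $T$.

*Lower bound.* Apply (5) to a path from $x^\circ$ attaining $H_T(Q,x^\circ)$. Since $Qy(T)\le H_T(Q,s)$, we obtain $p(0)[s-x^\circ]\le K-m$. Hence $\beta\|p(0)\|\ge m-K$. Comparison with the zero path then gives, for $0\le t\le T$,
$$\beta\|p(t)\|\ge p(t)y(t)\ge p(0)s-K\ge(\min_is_i)(m-K)/\beta-K .$$
Choose $m$, independently of $T$, so that the right side is at least $\beta M$.

Quantities lie in $X$, and prices are bounded date by date. So along a diagonal subsequence of the horizons, all quantities and prices converge at every date. Feasibility, (1), (2) and the bound $\|p(t)\|\ge M$ are preserved in the limit. □

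The next two proofs use an accounting identity. Let an unprimed program be competitive, and let a primed program start from any stock. Let $\ell_t\ge0$ be the slack in (1) at $c=c'(t)$, and let $r_t\ge0$ be the slack in (2) at $(x'(t),y'(t+1))$. Summation gives
$$\sum_{t=0}^T\delta_t[u(c'(t))-u(c(t))]=p(0)[y'(0)-y(0)]+p(T)[x(T)-x'(T)]-\sum_{t=0}^T\ell_t-\sum_{t=0}^{T-1}r_t.\tag{16}$$

*Proof of Theorem 1:* Suppose (R) holds and $\delta_t\to0$. When $y'(0)=y(0)$, the right side of (16) is at most $p(T)x(T)$, which tends to zero by Proposition 1. So (i) implies (ii). Taking $u(c)=\sum_i\sqrt{c_i}$ and $\delta_t=2^{-t}$ shows that (ii) implies (iii). It remains to prove the last assertion, which shows that (iii) implies (i).

Let $u$ have the Inada property. Put $B=\max_X|u|$ and $\hat c=(1-\lambda)s\gg0$. We claim that there is $\alpha\in(0,1)$ such that
$$u((1-\alpha)c+\alpha\hat c)>u(c)\quad\text{whenever }c\in X\text{ and }\min_ic_i\le\alpha.\tag{17}$$

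Otherwise, for each $j\ge2$ there is $c^j\in X$ with $\min_ic^j_i\le1/j$ and $u(b^j)\le u(c^j)$, where $b^j=c^j+(\hat c-c^j)/j$. Since $b^j\gg0$, the function $u$ has a supergradient $g^j$ at $b^j$. It satisfies $g^j(c^j-b^j)\ge0$, and hence $g^j(\hat c-b^j)\le0$. For all $v$ with $\|v\|\le\min_i\hat c_i$, it follows that
$$u(\hat c+v)\le u(b^j)+g^j(\hat c+v-b^j)\le B+g^jv .$$
The left side is bounded below on this ball, so the sequence $g^j$ is bounded. A limit point of $(b^j,g^j)$ is a boundary point of the orthant together with a supergradient of $u$ there. This contradicts the Inada property and proves (17).

Now suppose (R) fails and the weights are summable. Apply Proposition 3 with $M>B\delta_0/\alpha$. By (3),
$$M\min_ic_i(t)\le p(t)c(t)\le B\delta_0,$$
so $\min_ic_i(t)\le\alpha$ at every date. Mix this program with the stationary program $(\lambda s,s,\hat c)$, giving the latter weight $\alpha$. The mixture is a program from $s$, and by (17) it gives strictly higher utility at every date. □

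One observation about (V) is used twice below. Suppose two programs have the same constant consumption $\bar c$ and satisfy (2) at the same prices. Their profits are equal, and $y(t)-y'(t)=x(t)-x'(t)$. Hence $p(t)[x(t)-x'(t)]$ does not depend on $t$. If (V) fails, we can therefore label the two programs so that
$$p(t)[x(t)-x'(t)]=\gamma>0\quad\text{for all }t\ge0,\tag{18}$$
with all three sequences bounded.

*Proof of Theorem 2:*

*(i) implies (ii).* By Theorem 1 we may assume $\inf_t\delta_t>0$. Take a competitive program. Its prices are bounded by Proposition 1. For any other program, applying (1) at the midpoint of $c(t)$ and $c'(t)$ gives
$$\ell_t\ge\delta_t\Big[2u\Big(\frac{c(t)+c'(t)}2\Big)-u(c(t))-u(c'(t))\Big].$$
By strict concavity, continuity and the boundedness of programs,
$$\ell_t\to0\quad\text{implies}\quad c'(t)-c(t)\to0.\tag{19}$$

We first show that $c(t)$ converges. The set $\{y-x:(x,y)\in\Omega,\ y\ge x\}$ is a nonempty polyhedron, and it is bounded by Assumption 2. Let $c^*=y^*-x^*$ maximize $u$ on it. By free disposal, $(c^*,x^*,y^*)$ maximizes $u(c)$ over $c\ge0$ and $(x,y)\in\Omega$ subject to $y-x-c\ge0$. Assumption 3 gives Slater's condition, so there is $p^*\ge0$ with
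$$u(c)+p^*(y-x-c)\le u(c^*)\quad\text{for all }c\ge0,\ (x,y)\in\Omega .$$
Thus $u(c(t))-u(c^*)\le p^*[y(t)-y(t+1)]$, and the partial sums of the left side are at most $p^*y(0)$. Since the weights are nonincreasing, summation by parts gives
$$\sum_{t=0}^T\delta_t[u(c(t))-u(c^*)]\le\delta_0p^*y(0).$$
Use the stationary program $(x^*,y^*,c^*)$ as the primed program in (16). The left side is bounded below and the price terms are bounded, so $\sum_t\ell_t<\infty$. By (19), $c(t)\to c^*$.

Now suppose the competitive program is not optimal. Then, for some primed program from $y(0)$ and some $\varepsilon>0$, the left side of (16) is at least $\varepsilon$ along a sequence $T_j\to\infty$. Since the price terms are bounded, the slacks of this program satisfy $\sum_t(\ell_t+r_t)<\infty$. Also,
$$p(T_j)[x(T_j)-x'(T_j)]\ge\varepsilon .$$
By (19), $c'(t)\to c^*$.

Shift both programs and the prices so that $T_j$ becomes date $0$, and pass to a diagonal subsequence converging at every date. The limits are two programs with constant consumption $c^*$, and a bounded price sequence. Both programs satisfy (2) at these prices, the second because $r_t\to0$. The values of their initial stocks differ by at least $\varepsilon$, contrary to (V).

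*Necessity of (R), and the last assertion.* Suppose (R) fails. Apply Proposition 3 with $u\equiv0$, any summable weights, and $M=1$. The resulting program from $s$ has $\|p(t)\|\ge1$, and $p(t)c(t)=0$ by (3). Replacing each $x(t)$ by $y(t)$ gives a program with zero consumption that still satisfies (2).

Now take $\delta_t\equiv1$ and the strictly concave function $u(c)=\min_ic_i-|c|^2$. Since $u(c)\le p(t)c$ for all $c\ge0$, condition (1) holds at zero consumption. So the program is competitive. It is not optimal, because for small $\varepsilon>0$ the constant consumption $\varepsilon e$ is feasible from $s$ and has positive utility.

*Necessity of (V).* Suppose (V) fails, and take programs and prices as in (18), with common consumption $\bar c$. Since the programs are bounded, $\mu=\inf_t\|p(t)\|>0$.

Set $\delta_t=1$ for $t\ge1$. Choose $\delta_0\ge1$ so large that $q=p(0)/\delta_0$ satisfies $\|q\|\le\mu/8$. Put $c^\circ=\bar c+e$ and
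$$u_1(c)=\inf_tp(t)(c-\bar c)-\frac{\mu}{8n}|c-\bar c|^2,\qquad u_2(c)=\frac\mu2+q(c-c^\circ)-\frac{\mu}{8n}|c-c^\circ|^2 .$$
Both functions are strictly concave, and both are finite and continuous because the prices are bounded. The same is true of $u=\min\{u_1,u_2\}$. Subtracting a constant to obtain $u(0)=0$ affects nothing below. Direct calculation gives
$$u_1(\bar c)=0<\mu/4\le u_2(\bar c),\qquad u_2(c^\circ)=\mu/2<7\mu/8\le u_1(c^\circ).$$
Hence $\bar c$ maximizes $u(c)-p(t)c$ for every $t$, and $c^\circ$ maximizes $u(c)-qc$. Moreover $u=u_2$ near $c^\circ$, so $u$ has gradient $q$ at $c^\circ$.

Add $e$ to the initial stock of the unprimed program and to its consumption at date $0$, leaving everything else unchanged. The resulting program is competitive at the prices $p(t)$.

From the same initial stock, use inputs $(1-\varepsilon)x(t)+\varepsilon x'(t)$ for $t\ge0$ and outputs $(1-\varepsilon)y(t)+\varepsilon y'(t)$ for $t\ge1$. Consumption remains $\bar c$ for $t\ge1$. At date $0$ it becomes $c^\circ+\varepsilon[x(0)-x'(0)]$, which is nonnegative for small $\varepsilon>0$. By (18), welfare rises by $\varepsilon\gamma+o(\varepsilon)$. So the competitive program is not optimal. □

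*Proof of Proposition 4:* Suppose (6) holds at a supported stationary state. After multiplying each of $\xi$ and $\pi$ by $1$ or $\sqrt{-1}$, we may assume $(\operatorname{Re}\pi)(\operatorname{Re}\xi)\ne0$. For small $\varepsilon>0$ define
$$x(t)=\bar x+\varepsilon\operatorname{Re}(\omega^t\xi),\qquad y(t)=\bar y+\varepsilon\operatorname{Re}(\omega^t\xi),\qquad p^\pm(t)=\bar p\pm\varepsilon\operatorname{Re}(\omega^t\pi).$$
The points $(\bar x,\bar y)$ and $(\bar p,\bar p)$ lie in the relative interiors of $\Phi$ and $\Psi$. So $(x(t),y(t+1))\in\Phi$ and $(p^\pm(t),p^\pm(t+1))\in\Psi$ for all $t$. This program and the stationary one both have consumption $\bar y-\bar x$, and both satisfy (2) at either price sequence. Condition (V) would give $p^\pm(0)\operatorname{Re}\xi=0$ for both signs, which is impossible.

Conversely, suppose (V) fails. We first locate a supported stationary state and then extract a frequency.

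Fix $\bar c$, $\gamma$ and a bound on the sequences in (18). Consider all triples $(x(\cdot),x'(\cdot),p(\cdot))$ within this bound that describe two programs with consumption $\bar c$ satisfying (2) and (18). They form a nonempty compact metrizable set in the product topology, and the time shift maps this set continuously into itself. By the Krylov–Bogolyubov theorem, a continuous self-map of a nonempty compact metric space has an invariant Borel probability measure (Walters, 1982, Chap. 6). Let $\mathbb E$ denote expectation under such a measure, and put
$$\bar x=\mathbb E[x(0)+x'(0)]/2,\qquad\bar y=\bar x+\bar c,\qquad\bar p=\mathbb E\,p(0).$$

By invariance, $(\bar x,\bar y)$ is the average of the means of $(x(0),y(1))$ and $(x'(0),y'(1))$. It therefore lies in $\Omega$. Any defining inequality of $\Omega$ that binds at $(\bar x,\bar y)$ binds almost surely at both random points. So both lie in $\Phi$ almost surely.

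Invariance also gives
$$\mathbb E[p(1)y(1)-p(0)x(0)]=\bar p\bar c=\mathbb E[p(1)\bar y-p(0)\bar x].$$
By (2), the first integrand is the maximum profit, so the two integrands are equal almost surely. Thus $(p(0),p(1))\in P(\bar x,\bar y)$ almost surely. Its mean $(\bar p,\bar p)$ lies in this cone, so $(\bar x,\bar y,\bar p)$ is a supported stationary state. The argument about binding inequalities shows that $(p(0),p(1))\in\Psi$ almost surely.

By invariance, these inclusions hold almost surely at all dates. Choose one triple for which they do, and put $h(t)=x(t)-x'(t)$. Then, for all $t$,
$$(h(t),h(t+1))\in S,\qquad(p(t),p(t+1))\in S',\qquad p(t)h(t)=\gamma .$$
For $|\omega|=1$ define
$$\xi_T=\sum_{t<T}\omega^{-t}h(t),\qquad\pi_T=\sum_{t<T}\omega^{-t}p(t),\qquad R_T=(|\xi_T|^2+|\pi_T|^2)^{1/2} .$$
We have $\sum_{t<T}\omega^{-t}h(t+1)=\omega[\xi_T-h(0)+\omega^{-T}h(T)]$. So the distance of $(\xi_T,\omega\xi_T)$ from $S$ is bounded uniformly in $T$ and $\omega$. The same holds for the distance of $(\pi_T,\omega\pi_T)$ from $S'$.

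Over the unit circle, the mean of $\pi_T^\dagger\xi_T$ is $T\gamma$. The mean of $R_T^2$ is at most $\kappa T$, for a constant $\kappa$. Hence at some point $\omega_T$ of the circle,
$$|\pi_T^\dagger\xi_T|\ge\gamma\,(R_T^2+T)/(\kappa+1).$$
The left side is at most $R_T^2$, so $R_T\to\infty$ at these points. Let $(\omega,\xi,\pi)$ be a limit point of $(\omega_T,\xi_T/R_T,\pi_T/R_T)$. Then $(\xi,\omega\xi)\in S$, $(\pi,\omega\pi)\in S'$ and $|\pi^\dagger\xi|\ge\gamma/(\kappa+1)$. This is a neutral cycle. □

*Proof of Theorem 3:* Suppose $g$ is admissible and (V) fails for $\Omega_g$. Proposition 4 gives a neutral cycle $(\omega,\xi,\pi)$ on a face of $\Omega_g$. That face has the form $\{(x,gy):(x,y)\in\Phi\}$ for a face $\Phi$ of $\Omega$. Let $S_\Phi$ be the complex span of $\Phi-\Phi$, and put $\zeta=\omega/g$. Then $(\xi,\zeta\xi)\in S_\Phi$.

Each $(p,p')\in\Psi$ gives constant profit on the face, so $gp'v'=pv$ for all $(v,v')\in S_\Phi$. Since $(\pi,\omega\pi)$ is a complex linear combination of such real pairs, $g(\omega\pi)^\dagger v'=\pi^\dagger v$. As $|\omega|=1$, this says that
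$$\pi^\dagger v'=\zeta\,\pi^\dagger v\quad\text{for all }(v,v')\in S_\Phi.\tag{20}$$

Suppose distinct values $g_1,\dots,g_m$ lead to the same face $\Phi$, with data $(\zeta_i,\xi_i,\pi_i)$. The $\zeta_i$ are distinct, since $|\zeta_i|=1/g_i$. Apply (20) for index $i$ to the pair $(\xi_j,\zeta_j\xi_j)$. This gives $(\zeta_j-\zeta_i)\pi_i^\dagger\xi_j=0$. So the matrix $[\pi_i^\dagger\xi_j]$ is diagonal, and its diagonal entries are nonzero by (6). Hence $m\le n$, and there are at most $nf$ exceptional values.

At any other admissible $g$, (R) is sufficient by Theorem 2, and necessary by the last assertion of that theorem. □

*Proof of Corollary 1:* Assumption 1 is clear. Outputs are bounded because $D$ has no zero column, so Assumption 2 holds. Scaling down a vector $y\gg0$ with $Ay\ll y$ gives Assumption 3. Since $A^t\hat y\le\lambda^t\hat y$, the series $\sum_tA^t$ converges.

To verify (R), fix $x\gg0$. Choose $N\ge1$ such that $A^Ny\le x$ for all $y\ge0$ with $Dy\le e$. If $y\in F^N(x')$ is reached by a path $z$, then $A^{N-t}y\le z(t)$ for each $t$. Hence $x,A^{N-1}y,\dots,y$ is also an accumulation path, and $y\in F^N(x)$.

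To verify (V), let a program with constant consumption $\bar c$ satisfy (2). Put $y^\circ=\sum_{j\ge0}A^j\bar c$ and $h(t)=y(t)-y^\circ$. From $y(t)\ge\bar c+Ay(t+1)$ we obtain $h(t)\ge0$ and $h(t)\ge Ah(t+1)$. Fix $T$ and define
$$y'(t)=y^\circ+A^{T-t}h(T)\quad(t\le T),\qquad x'(t)=Ay'(t+1)=y'(t)-\bar c\quad(t<T).$$
Since $0\le y'(t)\le y(t)$, each pair $(x'(t),y'(t+1))$ lies in $\Omega$. By (2), $p(t)[y(t)-y'(t)]$ is nondecreasing in $t$, and it is zero at $t=T$. Therefore
$$0\le p(0)h(0)\le p(0)A^Th(T).$$
The right side tends to zero, so $p(0)y(0)=p(0)y^\circ$. This value depends only on $\bar c$ and $p(0)$, which proves (V). The remaining assertion follows from Theorems 1 and 2. □
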